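# Sharp Guarantees for Promotion Planning with Non-Monotone Multiplicative Fatigue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A promotion raises sales in one week and depresses them in later weeks. For a single item with multiplicative demand, Cohen, Leung, Panchamgam, Perakis and Smith showed that a linear program (LP) plans promotions within a factor $1/\underline R$ of the optimal profit, where $\underline R$ measures the worst accumulated fatigue. Their theorem assumes that fatigue deepens with the discount and fades with time, and its factor can be exponential in the number of promotions. We assume only that the regular price is not loss-making and that promotions do not raise later demand. With $\underline R>0$ extended to this setting, we give a polynomial-time method with factor $e\ln(1/\underline R)$ for $\underline R<1/e$ and $1/\underline R$ otherwise. In this setting the factor is optimal for every $\underline R\in(0,1)$ under the Exponential Time Hypothesis. For an instance-specific version of the parameter, it is optimal unless P = NP. A second LP achieves the factor $e(1+\Delta)$, where $\Delta$ measures the departure from fading. Under the original assumptions $\Delta=0$, so the factor is at most $e$ however strong the fatigue is.

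*Key words:* Promotion Optimization, Dynamic Pricing, Linear Programming, Hardness of Approximation

## 1. Introduction

Shoppers who stock up during a promotion buy less afterwards. This *promotion fatigue* ties the weeks of a promotion calendar together. The calendar must also respect business rules on the admissible prices, the number of promotions and the time between them. Choosing the most profitable calendar is the Promotion Optimization Problem (POP).

Cohen et al. (2017) approximate the POP by valuing each promotion as if it were the only one, which leads to an LP. Their main guarantee, Theorem 2 of that paper, concerns multiplicative demand. It states that the optimal profit is at most $1/\underline R$ times the profit of the LP schedule. Here $\underline R$ is a product of worst-case fatigue factors, one for each earlier promotion.

The guarantee has two limitations. First, $1/\underline R$ grows exponentially as fatigue accumulates, and the authors show that the bound is asymptotically tight for their LP. Second, the proof requires the dip in demand to be deepest immediately after the promotion. This excludes, for example, a dip that peaks at the customer's next monthly shopping trip.

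We address both limitations. Our results use the function

$$
\Gamma(R)=\Big(\max_{0\le\theta\le1}\theta R^{\theta}\Big)^{-1}=
\begin{cases}1/R,& 1/e\le R\le1,\\ e\ln(1/R),&0<R<1/e.\end{cases}\tag{1}
$$

It is continuous and decreasing, and $\Gamma(R)\le 1/R$.

### Contributions

All results concern one item with multiplicative demand, nonnegative profit at the regular price, and fatigue factors in $[0,1]$.

- *We obtain a logarithmic guarantee without monotonicity.* Solving a network LP and then discarding some promotions gives the factor $\Gamma(\underline R)$ whenever $\underline R>0$ (Theorem 1). A larger network, still of polynomial size, removes any fixed number of leading factors from $\underline R$. Under the original assumptions, this strictly improves the earlier bound whenever $\underline R<1$.

- *We obtain a guarantee that does not depend on the strength of fatigue.* We add fatigue terms to the separation constraints of the original LP and round its solution. The factor is at most $e(1+\Delta)$, where $\Delta$ counts only the part of the fatigue that violates fading (Theorem 2). For fading fatigue it is at most $e$.

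- *We show that the logarithmic guarantee is optimal when fading is not assumed.* Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm improves on $\Gamma(\underline R)$ by a constant, at any value of $\underline R\in(0,1)$. For an instance-specific parameter, P ≠ NP suffices. The bound $e(1+\Delta)$ is optimal up to the additive term $e$ for $\Delta\ge1$, unless P = NP (Theorem 3).

The hardness results use fatigue that does not fade. For fading fatigue we prove that $e$ is the worst-case gap of our second LP, but we do not claim that it is the best factor among all algorithms.

## 2. Literature Review

Three lines of research bear on this paper: promotion optimization, LP rounding and hardness of approximation.

The closest work is Cohen et al. (2017), whose results we cite with the numbering of the working-paper version. We take from it the model, the integrality of the polytope of business rules, and the objective coefficients of our second LP. The first-order case of our path objective is the upper bound used in the proof of its Proposition 2.

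Cohen et al. (2020) solve the POP for general demand as a path problem in a layered graph whose size is exponential in the memory. They also prove hardness for general demand by an approximation-preserving reduction from weighted Max-3-SAT. Our network is a truncated variant of theirs. Cohen et al. (2021) give parametric bounds for several items with additive cross-item effects, and Cohen-Hillel et al. (2023) study peak-end demand. We know of no published guarantee that is logarithmic in $1/\underline R$ for the multiplicative model with unrestricted memory, nor of a matching lower bound.

Our rounding tools are standard. Random deletion and conditional expectations are treated by Alon and Spencer (2016). Constraints that bound the conflicts between an element and its neighbors on one side of an ordering arise for graphs of bounded inductive independence (Akcoglu et al. 2002). Hoefer et al. (2011) use an edge-weighted form. Rounding by sampling and removing conflicts, with a $1/e$ loss on interval graphs, appears in Feldman (2013); see also Chekuri and Quanrud (2023). In the POP, fatigue reduces profit but forbids nothing. Our addition is the observation that such a constraint still holds once each promotion is weighted by the fraction of its demand that survives.

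Our reductions start from theorems of Petrank (1994), Raz (1998), Holenstein (2009) and Aaronson et al. (2014). Mixing independent questions into a game before repeating it is an idea of Feige and Kilian (2000). Sets with distinct differences, which we use to encode pairs by lags, are classical (Erdős and Turán 1941).

Sections 3 and 4 set up the problem. Section 5 describes the two LPs, Section 6 gives the guarantees and their tightness, and Section 7 concludes. Supporting proofs are in the appendices.

## 3. Model and Assumptions

We follow the notation of Cohen et al. (2017). There are $T$ periods and a price ladder $q^0>q^1>\dots>q^K$, where $q^0$ is the regular price. The unit cost in period $t$ is $c_t$. Given prices $p_1,\dots,p_T$, demand is

$$
d_t=f_t(p_t)\prod_{m=1}^{M}g_m(p_{t-m}),
$$

with regular prices before period 1. Write

$$
w_t^k=(q^k-c_t)f_t(q^k),\qquad g_m^k=g_m(q^k),
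$$

and set $g_m^k=1$ for $m>M$. The input lists these values as rational numbers.

### 3.1. Business Rules

A *promotion* is a pair $(t,k)$ with $k\ge1$, meaning that $p_t=q^k$. At most $L\ge1$ promotions may be used, and the periods of any two must differ by at least $S+1$, where $S\ge0$. The number of promotions is therefore at most

$$
\tilde L=\min\{L,\ \lfloor (T-1)/(S+1)\rfloor+1\}.
$$

### 3.2. Assumptions

The following assumption holds throughout.

**Assumption 1.** *For all $t$, $k$ and $m\ge1$, we have $w_t^0\ge0$, $\ 0\le g_m^k\le1$ and $g_m^0=1$.*

We call fatigue *fading* if $g_m^k\le g_{m+1}^k$ for all $m$ and $k$. Cohen et al. (2017) assume that fatigue is fading, that $g_m^k$ is nonincreasing in $k$, and that $g_m^k>0$. We call these three conditions the *original assumptions* and impose them only where we say so.

## 4. Problem Formulation

For a set $A$ of promotions that obeys the rules, let $w_t(A)=w_t^k$ if $(t,k)\in A$, and $w_t(A)=w_t^0$ if $A$ has no promotion at $t$. The profit of $A$ is

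$$
POP(A)=\sum_{t=1}^T w_t(A)\,G_t(A),\qquad G_t(A)=\prod_{(s,k)\in A:\ s<t}g^k_{t-s}.
$$

Call $(t,k)$ *eligible* if $w_t^k>w_t^0$. Deleting all ineligible promotions from $A$ lowers no term of this sum. We therefore let $\mathcal F$ be the family of sets of eligible promotions that obey the rules, and call its members *schedules*. The problem is

$$
OPT=\max_{A\in\mathcal F}POP(A).\tag{POP}
$$

For a schedule, every $w_t(A)$ is nonnegative. A period $t$ is *active* if $w_t^k>0$ for some $k\ge0$. Other periods earn zero under every schedule, and we assume that some period is active. From now on, sums over $(s,k)$ range over eligible promotions.

The convex hull of the indicator vectors of schedules is

$$
\mathcal P=\Big\{y\ge0:\ \sum_{(s,k)}y_s^k\le\tilde L,\quad \sum_{(s,k):\,t-S\le s\le t}y_s^k\le1\ \ \forall t\Big\}.\tag{2}
$$

Indeed, when promotions are sorted by period, each row has consecutive ones, so the matrix is totally unimodular (Cohen et al. 2017, Theorem 1).

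**Accumulated fatigue.** Fix an integer $r\ge1$. List the promotions of $A$ in periods up to and including $t$, from latest to earliest. The first $r$ are *recent* at $t$ and the others are *old*. This splits the fatigue factor as $G_t(A)=G_t^{\rm rec}(A)\,G_t^{\rm old}(A)$. Define

$$
R_r=\min_{A\in\mathcal F,\ t\text{ active}}G_t^{\rm old}(A),\qquad
\underline R_r=\prod_{i=r}^{\tilde L-1}\underline g_{\,i(S+1)},\qquad
\underline g_{\,m}=\min_{j\ge m,\ k}g_j^k .
$$

Empty products equal one, and we write $\underline R=\underline R_1$. The list has at most $\tilde L$ entries, and entry $i+1$ lies at least $i(S+1)$ periods before $t$. Hence

$$
R_r\ \ge\ \underline R_r\ \ge\ \underline R.\tag{3}
$$

Under the original assumptions $\underline g_{\,m}=g_m(q^K)$, so $\underline R$ is exactly the parameter of Cohen et al. (2017).

**Departure from fading.** Let $\bar g_m^k=\max_{1\le j\le m}g_j^k$. This is the smallest fading profile that is at least $g$. Define

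$$
\Delta=\max_{A\in\mathcal F,\ t\text{ active}}\ \sum_{(s,k)\in A:\ s<t}\big(\bar g_{t-s}^k-g_{t-s}^k\big).\tag{4}
$$

It can be computed by solving one LP over $\mathcal P$ for each active period. Fading fatigue has $\Delta=0$.

## 5. LP Approximations

### 5.1. A Path Approximation

The first approximation ignores old promotions. Its objective is

$$
UB_r(A)=\sum_{t=1}^T w_t(A)\,G_t^{\rm rec}(A)\ \ge\ POP(A).\tag{5}
$$

To maximize it, form a network with nodes $(t,n,C)$. Here $n$ counts the promotions used through period $t$, and $C$ lists the last $\min\{n,r\}$ of them. An arc into layer $t$ selects either the regular price or an eligible promotion in period $t$.

The tail of an arc determines whether the rules allow this choice, and its head determines the weight $w_t(A)G_t^{\rm rec}(A)$. Paths from $(0,0,\emptyset)$ to layer $T$ thus correspond to schedules, with weight $UB_r$. The network is acyclic and has $O(T^2(TK+1)^r)$ nodes. For fixed $r$, a maximizer $A^r$ of $UB_r$ is found in polynomial time by a unit-flow LP or by dynamic programming.

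### 5.2. A Fatigue-Weighted Approximation

The second approximation has one variable for each eligible promotion. Let

$$
b_s^k=w_s^k-w_s^0-\sum_{t>s}w_t^0\,(1-\bar g^k_{t-s}),
$$

and let $FLP$ be the optimal value of

$$
\begin{aligned}
\max_{y\ge0}\quad &POP(\emptyset)+\sum_{(s,k)}b_s^k\,y_s^k\\
\text{s.t.}\quad&\sum_{(s,k)}y_s^k\le\tilde L,\\
&\sum_{(s,k):\,t-S\le s\le t}y_s^k+\sum_{(s,k):\,s<t-S}(1-\bar g_{t-s}^k)\,y_s^k\le1\qquad\forall t.
\end{aligned}\tag{FLP}
$$

For fading fatigue, the objective is that of Cohen et al. (2017). The new element is the second sum in the last constraint: a promotion continues to use part of a period's capacity for as long as it depresses demand. One should read $y_s^k$ as the fraction of the promotion's fatigue-free demand that is realized.

With the convention $g_0^k=\bar g_0^k=0$ for $k\ge1$, put

$$
z_t(y)=1-\sum_{(s,k):\,s\le t}(1-\bar g^k_{t-s})\,y_s^k .
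$$

Every feasible $y$ lies in $\mathcal P$ and has $z_t(y)\ge0$. Collecting terms shows that its objective value is

$$
FLP(y)=\sum_{(s,k)}w_s^k\,y_s^k+\sum_{t}w_t^0\,z_t(y).\tag{6}
$$

## 6. Bounds on Quality of Approximation

### 6.1. A Logarithmic Bound

**Theorem 1.** *Fix $r\ge1$. On every instance that satisfies Assumption 1 and has $R_r>0$, a deterministic polynomial-time algorithm finds a schedule $\hat A$ with*

$$
OPT\le\Gamma(R_r)\cdot POP(\hat A).
$$

*In particular, the factor is at most $\Gamma(\underline R_r)$ whenever $\underline R_r>0$.*

*Proof.* Let $A^*$ be optimal for (POP). Apply Lemma 1 below to $A^r$, obtaining a function $\varphi$ and a schedule $\hat A$. Then

$$
OPT\overset{(i)}{\le}UB_r(A^*)\overset{(ii)}{\le}UB_r(A^r)\overset{(iii)}{\le}\Gamma(R_r)\max_{0\le\theta\le1}\varphi(\theta)\overset{(iv)}{\le}\Gamma(R_r)\,POP(\hat A).
$$

Step (i) is (5), and step (ii) is the choice of $A^r$. Step (iii) combines part 1 of Lemma 1 with (1), and step (iv) is part 2. The last claim follows from (3). ∎

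**Lemma 1 (Thinning a schedule).** *Let $A\in\mathcal F$. Keep each of its promotions independently with probability $\theta$, and let $\varphi(\theta)$ be the expected profit.*

1. *For $0<\theta\le1$, we have $\varphi(\theta)\ge\theta R_r^{\theta}\,UB_r(A)$.*
2. *A schedule $\hat A\subseteq A$ with $POP(\hat A)\ge\max_{0\le\theta\le1}\varphi(\theta)$ can be found in deterministic polynomial time.*

The proof is in Appendix A. Thinning gives up promotions at a linear rate but recovers demand at an exponential rate, which produces the logarithm.

**Remark.** For $r=1$ and $\underline R\ge1/e$, the bound $\Gamma(\underline R)$ equals the earlier one, now under weaker assumptions. For $r=2$ it is strictly better whenever the original assumptions hold and $\underline R<1$. In that case $g_{S+1}(q^K)<1$, and $\Gamma(\underline R_2)\le g_{S+1}(q^K)/\underline R$.

### 6.2. A Bound Independent of the Strength of Fatigue

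Let $e_1=1$ and $e_n=(1-1/n)^{-(n-1)}$ for $n\ge2$. Then $e_n<e$ for all $n$.

**Theorem 2.** *On every instance that satisfies Assumption 1, a deterministic polynomial-time algorithm finds a schedule $\hat A$ with*

$$
OPT\le FLP\le e_{\tilde L}\,(1+\Delta)\cdot POP(\hat A).
$$

*If fatigue is fading, then $OPT\le e\cdot POP(\hat A)$.*

*Proof.* The first inequality is Lemma 2 below, applied to an optimal schedule. The second is Lemma 3 below, applied to an optimal solution of (FLP). ∎

**Lemma 2 (Validity of the relaxation).** *For every $A\in\mathcal F$, some feasible solution $y$ of (FLP) satisfies $FLP(y)\ge POP(A)$.*

**Lemma 3 (Rounding).** *Given a rational feasible solution $y$ of (FLP), one can find in deterministic polynomial time a schedule $\hat A$ with $FLP(y)\le e_{\tilde L}(1+\Delta)\,POP(\hat A)$.*

Both lemmas are proved in Appendix B. Running the two algorithms and keeping the better schedule gives a direct replacement for the earlier bound $1/\underline R$.

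**Corollary 1.** *Suppose that Assumption 1 and the original assumptions hold. For each fixed $r\ge1$, the POP can be approximated in polynomial time within the factor*

$$
\min\Big\{e_{\tilde L},\ \prod_{i=r}^{\tilde L-1}\frac1{g_{i(S+1)}(q^K)}\Big\}.
$$

### 6.3. Tightness of the Bounds

The next result applies to all deterministic polynomial-time algorithms, whether or not they use an LP. Recall that the ETH asserts that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$.

**Theorem 3.** *Fix $R\in(0,1)$ and $D\ge1$. Consider instances with two prices that satisfy Assumption 1, with fatigue not required to fade.*

1. *Unless P = NP, no polynomial-time algorithm achieves a constant factor $C<\Gamma(R)$ on all instances with $R_1\ge R$.*
2. *Under the ETH, the same is true on the smaller class of instances with $\underline R\ge R$.*
3. *Unless P = NP, no polynomial-time algorithm achieves a constant factor $C<eD$ on all instances with $\Delta\le D$.*

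Since $R_r\ge R_1$ and $\underline R_r\ge\underline R$, the function $\Gamma$ in Theorem 1 is optimal for every $r$, under the same hypotheses.

The proof is in Appendix E. It constructs instances in which two cases are hard to tell apart. In the first, a full calendar can avoid fatigue altogether. In the second, a planner can do little except choose how often to promote. The following lemma bounds the profit in the second case and shows that promoting in bursts does not help.

**Lemma 4 (Profit under geometric fatigue).** *Let $\Lambda>0$, $\delta\in(0,1)$, $J=\lceil\delta^{-2}\rceil$ and $\omega_d=\Lambda\delta(1-\delta)^{d-1}$ for $d\ge1$. Given $\theta_1,\dots,\theta_J\in[0,1]$, put $H_j=\sum_{i<j}\omega_{j-i}\theta_i$. Then*

$$
\frac1J\sum_{j=1}^J\theta_je^{-H_j}\le\frac1{\Gamma(e^{-\Lambda})}+\delta\Big(\frac1\Lambda+\frac\Lambda2\Big).
$$

Its proof is in Appendix C. The same lemma determines the gap of (FLP).

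**Proposition 1 (Tightness for the fatigue-weighted LP).** *Over instances that satisfy Assumption 1 and the original assumptions, the supremum of $FLP/OPT$ equals $e$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, take $\Lambda\ge1$ in Lemma 4. Set $T=L=M=J$, $S=0$, $K=1$, $w_t^0=0$, $w_t^1=1$ and $g_m^1=e^{-\omega_m}$. The original assumptions hold.

Since $\sum_m(1-g_m^1)\le\sum_m\omega_m\le\Lambda$, the point $y_t^1=1/(1+\Lambda)$ is feasible. Hence $FLP\ge T/(1+\Lambda)$. Lemma 4 with $\theta_j\in\{0,1\}$ gives

$$
OPT/T\le \frac1{e\Lambda}+\delta\Big(\frac1\Lambda+\frac\Lambda2\Big).
$$

Let $\delta\to0$ and then $\Lambda\to\infty$. By continuity, rounding the factors slightly upward to an increasing rational sequence does not affect the limit. ∎

### 6.4. Illustrating the Bounds

Table 1 evaluates the bounds for log-log demand, where $g_m(p)=p^{\beta_m}$ and $q^0=1$. We take $T=52$. The first row uses the elasticities from Section 6.1.2 of Cohen et al. (2017). The second exchanges the first two elasticities, so the dip is delayed and the earlier theorem does not apply. The last two rows have long memory. All entries are worst-case factors obtained from the formulas and rounded to two decimals.

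**Table 1.** Upper bounds on the ratio of optimal to achieved profit.

| $\beta_1,\dots,\beta_M$ | $q^K$ | $S$ | $L$ | Earlier bound | $\Gamma(\underline R_1)$ | $\Gamma(\underline R_2)$ | Theorem 2 |
|---|---|---|---|---|---|---|---|
| 0.5, 0.3, 0.2, 0.1 | 0.6 | 1 | 3 | 1.23 | 1.23 | 1.05 | 2.25 |
| 0.3, 0.5, 0.2, 0.1 | 0.6 | 1 | 3 | none | 1.36 | 1.05 | 2.44 |
| all 0.2, $M=13$ | 0.5 | 0 | 52 | 6.06 | 4.90 | 4.52 | 2.69 |
| all 0.2, $M=26$ | 0.5 | 0 | 52 | 36.76 | 9.80 | 9.42 | 2.69 |

## 7. Conclusions

For single-item multiplicative demand under Assumption 1, linear optimization followed by rounding avoids the exponential loss in the bound $1/\underline R$. If fatigue fades, one LP with $T+1$ constraints besides nonnegativity gives a factor below $e$. If fading is not assumed, the best polynomial-time factor is $\Gamma(\underline R)$ under the ETH.

Our hard instances have long memory, a large separation parameter and no demand at the regular price. They do not settle whether $\Gamma$ can be improved when both $S$ and $K$ are small constants. We have also not tested the two methods on retail data.

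## Appendix A: Proof of Lemma 1

*Part 1.* Let $A'$ be the random subset. It is a schedule, so its profit in each period is nonnegative. Fix an active period $t$. The weighted arithmetic–geometric mean inequality gives $1-\theta+\theta g\ge g^\theta$. By independence,

$$
\mathbb E\,G_t(A')=\prod_{(s,k)\in A:\ s<t}(1-\theta+\theta g^k_{t-s})\ \ge\ G_t(A)^\theta\ \ge\ G_t^{\rm rec}(A)\,R_r^\theta .
$$

The last step uses $G_t^{\rm rec}(A)\le1$ and $G_t^{\rm old}(A)\ge R_r$.

With probability at least $\theta$, the schedules $A'$ and $A$ charge the same price at $t$. This event is independent of $G_t(A')$. The expected profit in period $t$ is therefore at least $\theta R_r^\theta\,w_t(A)G_t^{\rm rec}(A)$. Summing over active periods proves the claim.

*Part 2.* More generally, keep each $(s,k)\in A$ independently with probability $x_s$. The expected profit is

$$
\Phi(x)=\sum_t \big(w_t^0+x_t(w_t(A)-w_t^0)\big)\prod_{(s,k)\in A:\ s<t}(1-x_s+x_sg^k_{t-s}),
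$$

where $x_t=0$ if $A$ has no promotion at $t$. This function is affine in each coordinate.

Let $\theta^*$ maximize $\varphi$ on $[0,1]$, and start with $x_s=\theta^*$ for every promotion of $A$. Replace these coordinates one at a time by whichever of $0$ and $1$ gives the larger value of $\Phi$. The value never decreases, so the final vector describes a schedule with profit at least $\varphi(\theta^*)$.

The function $\varphi$ is a polynomial of degree at most $T$ with rational coefficients of polynomial size. We may take $\theta^*$ to be an endpoint or a root of $\varphi'$. Finding it, and making each comparison above, requires only root isolation, comparison of algebraic numbers and sign evaluation for univariate rational polynomials. These operations take polynomial time (Basu et al. 2006, Chapter 10). In particular, the algorithm does not need to know $R_r$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

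### 1. Validity

Let $A=\{(s_1,k_1),\dots,(s_n,k_n)\}$ with $s_1<\dots<s_n$. Give the $i$th promotion the value

$$
y_i=\prod_{l<i}\bar g^{k_l}_{s_i-s_l},
$$

and give all other promotions the value zero. Since $y_i\le1$ and $n\le\tilde L$, the first constraint of (FLP) holds.

Fix $t$. Let $j$ be the number of promotions with $s_i\le t$, and put $\gamma_i=\bar g^{k_i}_{t-s_i}$ for $i\le j$. For $l<i\le j$ we have $1\le s_i-s_l\le t-s_l$. Because $\bar g$ is fading, it follows that $y_i\le\gamma_1\cdots\gamma_{i-1}$. Hence, for every $j'\le j$,

$$
\sum_{i\le j'}(1-\gamma_i)\,y_i\ \le\ \sum_{i\le j'}(1-\gamma_i)\gamma_1\cdots\gamma_{i-1}\ =\ 1-\gamma_1\cdots\gamma_{j'}.\tag{7}
$$

If no promotion lies in $[t-S,t]$, then (7) with $j'=j$ gives the constraint of period $t$. Otherwise, the separation rule implies that only the $j$th promotion lies there. By (7) with $j'=j-1$, the left side of the constraint is at most

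$$
y_j+1-\gamma_1\cdots\gamma_{j-1}\le1 .
$$

Thus $y$ is feasible.

It remains to compare objectives. We have $y_i\ge G_{s_i}(A)$ because $\bar g\ge g$. If $A$ has no promotion at $t$, then (7) gives $z_t(y)\ge\gamma_1\cdots\gamma_j\ge G_t(A)$. In the other periods $z_t(y)\ge0$. Substituting into (6) gives $FLP(y)\ge POP(A)$. ∎

### 2. Rounding

Put $n=\tilde L$ and $\theta=1/(1+\Delta)$. Since $y\in\mathcal P$ is a convex combination of schedules, (4) implies

$$
\sum_{(s,k):\,s<t}(\bar g^k_{t-s}-g^k_{t-s})\,y_s^k\le\Delta\qquad\text{for every active }t.\tag{8}
$$

*Step 1: The random schedule.* Make $n$ independent draws $X_1,\dots,X_n$. Each equals $(s,k)$ with probability $\theta y_s^k/n$ and is blank with the remaining probability. The first constraint of (FLP) makes this a valid distribution.

Keep a nonblank draw in period $t$ if no other draw lies in $[t-S,t]$. At most $n$ draws are kept, and their periods differ by at least $S+1$. They therefore form a schedule $\hat A$.

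*Step 2: A lower bound on its profit.* Define two functions of a draw. If $X=(s,k)$ with $s\le t$, let

$$
\psi_t(X)=g^k_{t-s},\qquad
\phi_t(X)=\begin{cases}0,&s\ge t-S,\\ g^k_{t-s},&s<t-S.\end{cases}
$$

Recall that $g_0^k=0$. If $X$ is blank or lies after $t$, both functions equal one. We claim that $POP(\hat A)\ge Z$, where

$$
Z=\sum_{i=1}^n\sum_{(t,k)}w_t^k\,\mathbf 1[X_i=(t,k)]\prod_{j\ne i}\phi_t(X_j)+\sum_tw_t^0\prod_{j=1}^n\psi_t(X_j).
$$

A term of the first sum is nonzero only if $X_i$ is kept. A term of the second sum is nonzero only if no draw lies at $t$. Each period thus has at most one nonzero term, and its coefficient is $w_t(\hat A)$. The product in that term includes the factors of all kept earlier draws, and its other factors are at most one. It is therefore at most $G_t(\hat A)$, which proves the claim.

*Step 3: The expectation.* Only active periods contribute to $Z$. For such a period $t$, the constraint of (FLP) and (8) give

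$$
\mathbb E[1-\phi_t(X_1)]\le\frac\theta n(1+\Delta)=\frac1n .
$$

Likewise, the definition of $z_t$ and (8) give

$$
\mathbb E[1-\psi_t(X_1)]\le\frac\theta n\big(1-z_t(y)+\Delta\big)=\frac{1-\theta z_t(y)}n .
$$

By Bernoulli's inequality, $(\mathbb E\,\psi_t(X_1))^n\ge\theta z_t(y)$. Independence and (6) now yield

$$
\mathbb E Z\ \ge\ \frac\theta{e_n}\sum_{(t,k)}w_t^k\,y_t^k+\theta\sum_tw_t^0\,z_t(y)\ \ge\ \frac{FLP(y)}{e_n(1+\Delta)} .
$$

*Step 4: Removing the randomness.* The variable $Z$ is a sum of polynomially many terms, each a product of functions of single draws. Its expectation given any initial segment of the draws can therefore be computed in polynomial time. Fix the draws in order, each time choosing among the at most $TK+1$ outcomes one that maximizes this conditional expectation. The resulting schedule has profit at least $\mathbb EZ$. ∎

## Appendix C: Proof of Lemma 4

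Define $H_{J+1}$ by the same formula. Since $\sum_{d\ge1}\omega_d=\Lambda$, every $H_j$ lies in $[0,\Lambda]$. The increments are

$$
\xi_j:=H_{j+1}-H_j=\delta(\Lambda\theta_j-H_j),
$$

so $|\xi_j|\le\delta\Lambda$. The second derivative of $e^{-x}$ is at most one on $[0,\infty)$. Taylor's theorem therefore gives

$$
\xi_je^{-H_j}\le e^{-H_j}-e^{-H_{j+1}}+\tfrac12\delta^2\Lambda^2 .
$$

Taking $\theta=H_j/\Lambda$ in (1) shows that $(H_j/\Lambda)e^{-H_j}\le1/\Gamma(e^{-\Lambda})$. Hence

$$
\theta_je^{-H_j}=\frac{H_j}\Lambda e^{-H_j}+\frac{\xi_je^{-H_j}}{\delta\Lambda}
\le\frac1{\Gamma(e^{-\Lambda})}+\frac{e^{-H_j}-e^{-H_{j+1}}}{\delta\Lambda}+\frac{\delta\Lambda}2 .
$$

Average over $j$. The middle terms telescope, and their average is at most $1/(J\delta\Lambda)\le\delta/\Lambda$. ∎

## Appendix D: The Games Used in the Reduction

In a two-prover game, a referee draws a pair of questions, sends one to each prover, and accepts or rejects the two answers. Each answer may depend only on that prover's question. The *value* is the largest possible acceptance probability. We use three published results.

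- **(F1)** There is a constant $c>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $c$ of the edges monochromatic (Petrank 1994).
- **(F2)** Let a game with answer sets $\Sigma_1,\Sigma_2$ have value at most $1-\beta$. Its $\ell$-fold parallel repetition has value at most $(1-\beta^3/6000)^{\ell/\log(|\Sigma_1||\Sigma_2|)}$ (Raz 1998; Holenstein 2009, Theorem 4 of the arXiv version).
- **(F3)** A game is *free* if its two questions are independent and uniform. Under the ETH, for every fixed $\delta\in(0,1)$, no polynomial-time algorithm distinguishes explicitly given free games of value one from those of value at most $\delta$ (Aaronson et al. 2014, Sections 6.3–6.4).

We need games of the following form. Both provers have the same question set $V$ and answer set $\Sigma$. The referee draws $v$ from a positive distribution $\pi$, and then draws $u$ from row $v$ of a stochastic matrix $P$ with stationary distribution $\pi$. A table specifies whether $(u,\tau)$ *agrees with* $(v,\sigma)$, and the referee accepts in that case.

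Such a game is *satisfiable* if there is a single map $\lambda:V\to\Sigma$ for which $(u,\lambda(u))$ agrees with $(v,\lambda(v))$ for all $u,v$. It is *$\delta$-mixing* if

$$
\sum_v\pi(v)\,\big|(Px)(v)-\mathbb E_\pi x\big|\le\delta\qquad\text{for all }x:V\to[0,1].\tag{9}
$$

**Lemma 5.** *Fix a rational $\delta\in(0,1)$. Consider the problem of distinguishing satisfiable games from games of value at most $\delta$.*

1. *The problem is NP-hard for $\delta$-mixing games.*
2. *Under the ETH, it has no polynomial-time algorithm for games in which $|V|\ge1/\delta$ and both $\pi$ and all rows of $P$ are uniform. These games are also $\delta$-mixing.*

*Proof.* *Part 1.* Take a graph from (F1) and delete its isolated vertices. Let $\pi_0$ be proportional to degree, let $P_1$ be the simple random walk, and let $\Pi$ be the matrix with every row equal to $\pi_0$. Use vertices as questions and three colors as answers, with

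$$
P_0=(1-\delta)\Pi+\tfrac\delta2I+\tfrac\delta2P_1 .
$$

The referee rejects exactly when $u=v$ and the colors differ, or when $u$ and $v$ are adjacent and the colors are equal. A proper coloring makes this game satisfiable.

Suppose instead that every coloring leaves at least a fraction $c$ of the edges monochromatic. Let the provers use colorings that differ on a set of $\pi_0$-measure $d$. A step of $I$ is rejected with probability $d$. A step of $P_1$ produces a uniform directed edge, each endpoint of which has distribution $\pi_0$. It is therefore rejected with probability at least $c-d$. The value is thus at most $1-\delta c/2$.

By (F2), a constant number $\ell$ of parallel repetitions reduces this value to at most $\delta$. Repetition preserves satisfiability and polynomial size.

The matrix $P_0$ is self-adjoint on $L^2(\pi_0)$, and its eigenvalues on functions of mean zero have modulus at most $\delta$. The eigenvalues of $P=P_0^{\otimes\ell}$ are products of those of $P_0$, so the same bound holds for $P$ with $\pi=\pi_0^{\otimes\ell}$. Hence $\|Px-\mathbb E_\pi x\|_{L^2(\pi)}\le\delta$ for $x:V\to[0,1]$. The Cauchy–Schwarz inequality gives (9).

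*Part 2.* Take a free game from (F3), with question sets $X,Y$ and answer sets $\Sigma_1,\Sigma_2$. Let

$$
V=X\times Y\times\{1,\dots,\lceil1/\delta\rceil\},\qquad\Sigma=\Sigma_1\times\Sigma_2,
$$

with $\pi$ and all rows of $P$ uniform. Declare that $u=(x,y,i)$ with answer $(a,b)$ agrees with $v=(x',y',i')$ with answer $(a',b')$ if the original referee surely accepts the answers $(a,b')$ to the questions $(x,y')$.

A perfect strategy for the free game makes the new game satisfiable. Conversely, after conditioning on $(y,i,x',i')$, any strategy for the new game is a strategy for the free game. The value therefore does not increase. Finally, the left side of (9) is zero. ∎

## Appendix E: Proof of Theorem 3

Fix rationals $\Lambda>0$ and $\delta\in(0,1)$, to be chosen in Step 5, and let $J$ and $\omega_d$ be as in Lemma 4. Take a $\delta$-mixing game from Lemma 5 and write $n=|V|$.

*Step 1: The calendar.* Create a *block* for each pair $(j,v)$ with $1\le j\le J$ and $v\in V$. We call $j$ its *layer*. Number the blocks $1,\dots,Jn$, layer by layer. Block $(j,v)$ contains one *candidate* $(j,v,\sigma)$ for each $\sigma\in\Sigma$.

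Number all candidates $1,\dots,N$, where $N=Jn|\Sigma|$, and set

$$
o_a=2Na^2+a,\qquad W=o_N,\qquad S=nW,\qquad B=S+W.
$$

If candidate $a$ belongs to block number $\beta$, assign it the period $\beta B+o_a$. Let $T=L=M=(Jn+1)B$, which is polynomial in the size of the game.

Two candidates of one block are less than $W\le S$ periods apart. Candidates of different blocks are more than $B-W=S$ periods apart and appear in the order of their blocks. A set of candidates therefore obeys the business rules exactly when it has at most one member in each block.

Moreover, *the lag between two distinct candidates determines the pair*. To see this, let $a'$ precede $a$. Since $|o_a-o_{a'}|<W\le B/2$, the lag modulo $B$ determines

$$
o_a-o_{a'}=2N(a^2-a'^2)+(a-a').
$$

Since $|a-a'|<N$, this number modulo $2N$ determines $a-a'$. It then determines $a^2-a'^2$, and hence $a+a'$.

*Step 2: The demand.* Let $q^0=2$, $q^1=1$, $c_t=0$ and $f_t(q^0)=0$. Set $f_t(q^1)=\pi(v)$ if $t$ is the period of a candidate $(j,v,\sigma)$, and $f_t(q^1)=0$ otherwise. The eligible promotions and the active periods are then exactly the candidates.

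Suppose that $i<j$ and that $(u,\tau)$ does not agree with $(v,\sigma)$. At the lag $m$ from $(i,u,\tau)$ to $(j,v,\sigma)$, set

$$
g_m^1=\frac1{1+h},\qquad h=\omega_{j-i}\,P(v,u).\tag{10}
$$

Set all other factors to one. By Step 1, no lag is assigned twice. The data are rational and satisfy Assumption 1.

*Step 3: The parameters.* A schedule uses at most one candidate per block. At any candidate period, the numbers $h$ contributed by its promotions therefore sum to at most $\sum_d\omega_d\sum_uP(v,u)=\Lambda$. Since $1/(1+h)\ge e^{-h}$ and $1-1/(1+h)\le h$,

$$
R_1\ge e^{-\Lambda},\qquad\Delta\le\Lambda.\tag{11}
$$

For the games in part 2 of Lemma 5 we also bound $\underline R$. Here $P(v,u)=1/n$. Two candidates whose layers differ by $d$ have lag less than $(d+1)nB=(d+1)(n+1)S$. If this lag is at least $i(S+1)$, then $d\ge\lfloor i/(n+1)\rfloor$. Because $\omega_d$ is decreasing,

$$
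\ln\big(1/\underline g_{\,i(S+1)}\big)\le\frac1n\,\omega_{\max\{1,\lfloor i/(n+1)\rfloor\}}.
$$

Each value of the floor occurs for at most $n+1$ indices $i$. Summing over $i\ge1$ and using $n\ge1/\delta$ gives

$$
\ln(1/\underline R)\le\frac{n+1}n(\omega_1+\Lambda)\le(1+\delta)^2\Lambda.\tag{12}
$$

*Step 4: The profit gap.* If the game is satisfied by $\lambda$, promote at $(j,v,\lambda(v))$ for all $j$ and $v$. None of these promotions affects another, so $OPT\ge J$.

Now suppose that the game has value at most $\delta$, and take any schedule $A$. Let $x_j(v)\in\{0,1\}$ indicate whether $A$ uses block $(j,v)$. Let $\lambda_j(v)$ be the answer selected there, choosing it arbitrarily if the block is unused. Put $\theta_j=\mathbb E_\pi x_j$, and define $H_j$ as in Lemma 4. Let $I_{ij}(u,v)$ indicate that $(u,\lambda_i(u))$ agrees with $(v,\lambda_j(v))$.

At the candidate $(j,v,\lambda_j(v))$, the numbers $h$ contributed by $A$ sum to

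$$
H_j(v)=\sum_{i<j}\omega_{j-i}\sum_uP(v,u)\,x_i(u)\,\big(1-I_{ij}(u,v)\big).
$$

By the triangle inequality,

$$
|H_j(v)-H_j|\le\sum_{i<j}\omega_{j-i}\Big(|(Px_i)(v)-\theta_i|+\sum_uP(v,u)\,I_{ij}(u,v)\Big).
$$

Average over $v$ with weights $\pi(v)$. The first term in parentheses has average at most $\delta$ by (9). The second has average at most $\delta$, because that average is the acceptance probability of the strategies $\lambda_i,\lambda_j$. Thus

$$
\sum_v\pi(v)\,|H_j(v)-H_j|\le2\delta\Lambda.\tag{13}
$$

Each $h$ is at most $\delta\Lambda$, and $h-h^2/2\le\ln(1+h)\le h$. The sum of the terms $\ln(1+h)$ at this candidate therefore differs from $H_j(v)$ by at most $\delta\Lambda^2/2$. The function $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, so the fatigue factor there is at most

$$
e^{-H_j}+|H_j(v)-H_j|+\tfrac12\delta\Lambda^2 .
$$

By (13), layer $j$ earns at most $\theta_je^{-H_j}+2\delta\Lambda+\delta\Lambda^2/2$. Summing over layers and applying Lemma 4 gives

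$$
\frac{OPT}J\le\frac1{\Gamma(e^{-\Lambda})}+\delta\Big(\frac1\Lambda+\frac{5\Lambda}2+\frac{\Lambda^2}2\Big).\tag{14}
$$

*Step 5: Choosing the constants.* Let $1\le C<\Gamma(R)$. Increasing $C$ slightly, we may assume that it is rational. By continuity, there is a rational $\Lambda$ with $0<\Lambda<\ln(1/R)$ and $\Gamma(e^{-\Lambda})>C$. Choose $\delta$ so small that $(1+\delta)^2\Lambda\le\ln(1/R)$ and the right side of (14) is less than $1/C$.

An algorithm with factor $C$ then earns at least $J/C$ when the game is satisfiable. When the game has value at most $\delta$, every schedule earns less than $J/C$. The algorithm would therefore distinguish the two cases.

By (11), the instances have $R_1\ge R$, so part 1 of Lemma 5 proves part 1 of the theorem. For the games in part 2 of Lemma 5, inequality (12) gives $\underline R\ge R$, which proves part 2. For part 3, take $R=e^{-D}$ in the argument for part 1. Then $\Gamma(R)=eD$, and (11) gives $\Delta\le\Lambda<D$. ∎
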